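# A Speed Limit for Gradient Gating on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theoretical result of Rusch, Chamberlain, Mahoney, Bronstein and Mishra: under Gradient Gating (G²), constant steady states of the message-passing dynamics are not exponentially stable. The proof consists of one bound on the speed of a node feature and one use of the mean value theorem. It applies directly to the nonlinear equations, for every gating exponent $p>0$, and needs neither connectivity of the graph nor symmetry or strict positivity of the weights. It shows that every nonzero perturbation remains at least of order $t^{-1/p}$. A separate argument shows that this rate is exact in the original setting.

## 1 Introduction

Graph Neural Networks (GNNs) such as GCN (Kipf & Welling, 2017) and GAT (Veličković et al., 2018) repeatedly average features over neighboring nodes. In a deep network, this can erase the differences between nodes exponentially fast, an effect called *oversmoothing* (Oono & Suzuki, 2020; Rusch et al., 2023b).

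Gradient Gating (Rusch et al., 2023a) counters the effect by slowing down each node whose feature is close to those of its neighbors. Its theoretical basis is Proposition 3.4 of that paper, which says that the constant steady states of a continuous-time model are not exponentially stable. The argument given there quasi-linearizes the equations, derives an energy balance and symmetrizes it. It then applies Hölder's inequality and a graph Poincaré inequality, and integrates a differential inequality.

Our aim is to dispense with these steps. To exclude fast convergence, it is enough to know how fast a node can move, regardless of direction. At distance $\varepsilon$ from the steady state, every node has speed $O(\varepsilon^{p+1})$. Halving that distance therefore takes time at least of order $\varepsilon^{-p}$.

**Main Contributions.**

- We prove Proposition 3.4 of Rusch et al. (2023a) in two paragraphs (**SM** A.1), with fewer hypotheses and an explicit lower bound along every perturbed trajectory.
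- We deduce that the Dirichlet energy cannot decay faster than $t^{-2/p}$.
- As a complement, which the main proof does not use, we establish a matching upper bound. The same argument gives exponential stability when the gating is removed.

## 2 Gradient Gating

Throughout, $\mathcal G$ is an undirected graph on the nodes $1,\dots,v$, where $v\ge2$. The set $\mathcal N_i$ of neighbors of each node $i$ is nonempty, and $\overline d=\max_i|\mathcal N_i|$. When $\mathcal G$ is connected, $\Delta$ denotes the largest graph distance from node 1.

We study the model of Rusch et al. (2023a, Eqn. (14)), in which scalar features $\mathbf X_i(t)$ evolve by

$$
\frac{d\mathbf X_i}{dt}=\tau_i\Big(\sigma\Big(\sum_{j\in\mathcal N_i}\mathbf A_{ij}\mathbf X_j\Big)-\mathbf X_i\Big),
\qquad
\tau_i=\tanh\Big(\sum_{j\in\mathcal N_i}|\mathbf X_j-\mathbf X_i|^p\Big).
\tag{1}
$$

Here $\sigma(z)=\max(z,0)$. The weights may depend on the features and on time in any way, provided that

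$$
\mathbf A_{ij}\ge0,\qquad \sum_{j\in\mathcal N_i}\mathbf A_{ij}=1 .
\tag{2}
$$

Gating corresponds to $p>0$. The ungated model is $p=0$, with the convention $0^0=1$.

Fix $c\ge0$. We measure the distance from the steady state $\mathbf c=(c,\dots,c)$ by

$$
r(t)=\max_i|\mathbf X_i(t)-c| .
$$

A *free trajectory* is a differentiable solution of (1) on $[0,\infty)$. A *pinned trajectory* has $\mathbf X_1\equiv c$ and satisfies (1) for all $i\neq1$. This definition covers both a node that is held fixed and a node that stays fixed while obeying (1). The word *trajectory* refers to either kind.

Pinning is the setting of the original result. It rules out perturbations that merely shift $\mathbf c$ to another constant steady state. If the weights are continuous, Peano's theorem and the linear growth of the right-hand side give a pinned trajectory from every initial state with $\mathbf X_1(0)=c$. We never need uniqueness.

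## 3 Properties of the Gated Dynamics

**Exponential stability and oversmoothing.** The state $\mathbf c$ is *exponentially stable*, for the free or the pinned system, if there are $C,\lambda>0$ such that all sufficiently close initial states of that system give trajectories with $r(t)\le Cr(0)e^{-\lambda t}$. The choice of norm on $\mathbb R^v$ does not affect this notion. As in Rusch et al. (2022; 2023a), a trajectory *oversmooths* if its Dirichlet energy

$$
\mathcal E(\mathbf X)=\frac1v\sum_{i}\sum_{j\in\mathcal N_i}|\mathbf X_i-\mathbf X_j|^2
$$

is $O(e^{-\lambda t})$ for some $\lambda>0$.

Proposition 3.4 of Rusch et al. (2023a) asserts that $\mathbf c$ is not exponentially stable when $p>0$. In addition to (2) and $c\ge0$, it assumes that $\mathcal G$ is connected, that node 1 is pinned, and that the weights at $\mathbf c$ are symmetric and bounded below by a positive constant.

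**Gating rules out exponential convergence.** The following statement contains that result and requires none of the additional assumptions.

**Proposition 3.1.** *Let $p>0$ and $c\ge0$, assume (2), and set $K=4^{p+1}\overline d$. Every trajectory satisfies*

$$
r(t)\ \ge\ \min\Big\{\frac{r(0)}2,\ (Kt)^{-1/p}\Big\}\qquad\text{for all }t>0 .
\tag{3}
$$

*Hence no trajectory with $\mathbf X(0)\ne\mathbf c$ converges exponentially to $\mathbf c$. In particular, $\mathbf c$ is not exponentially stable, with or without pinning.*

The proof is in **SM** A.1. The gate in (1) is at most $\overline d(2r)^p$, and the factor it multiplies is at most $2r$ in absolute value. For $r$ to fall from $2\varepsilon$ to $\varepsilon$, some node must travel a distance $\varepsilon$ under this speed limit, and (3) records how long that takes.

**Gating rules out oversmoothing.** The bound passes directly to the Dirichlet energy.

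**Proposition 3.2.** *Let $\mathcal G$ be connected. Every pinned trajectory satisfies*

$$
\frac{2}{v\Delta^2}\,r(t)^2\ \le\ \mathcal E(\mathbf X(t))\ \le\ 4\overline d\,r(t)^2 .
\tag{4}
$$

*Under the assumptions of Proposition 3.1, a pinned trajectory with $\mathbf X(0)\neq\mathbf c$ therefore has $\liminf_{t\to\infty}t^{2/p}\mathcal E(\mathbf X(t))>0$ and does not oversmooth.*

The proof, in **SM** A.2, looks at a single path to the pinned node.

**The rate is exact.** Connectivity and positive weights become relevant when one wants to show that perturbations do decay.

**Proposition 3.3.** *Let $\mathcal G$ be connected, let $p\ge0$ and $c\ge0$, and assume (2). Suppose there are $a,R\in(0,1]$ such that $\mathbf A_{ij}\ge a$ for all $i$ and $j\in\mathcal N_i$ whenever $r\le R$. Set $\kappa=\frac12(a/2)^{(p+1)\Delta}$. Every pinned trajectory with $r(0)<R/2$ satisfies*

$$
r(t)\le
\begin{cases}
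2r(0)\,e^{-\kappa t}, & p=0,\\[2pt]
2r(0)\,\big(1+p\kappa\,(2r(0))^p\,t\big)^{-1/p}, & p>0 .
\end{cases}
\tag{5}
$$

The proof is in **SM** A.3. The hypothesis holds for weights that are functions of the features, continuous and positive at $\mathbf c$. Thus the case $p=0$ gives the ungated result of Rusch et al. (2023a, Proposition 3.3) for the nonlinear equations. For $p>0$, the bounds (3)–(5) show that the energy of every small nonzero pinned perturbation has exact order $t^{-2/p}$.

## 4 Related Work

**Gradient Gating.** The model, the stability statement and the exponent $2/p$ are due to Rusch et al. (2023a), as is the intuition that the gates close when features become similar. Their stability framework comes from Rusch et al. (2022). The argument in their SM C.2 is the only earlier one we know of for this statement. It sets aside a term of indefinite sign and ends with an algebraic *upper* bound for a quasi-linearized system. An upper bound is compatible with exponential decay, so a lower bound such as (3) is needed to complete the conclusion.

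**Linearization.** An equilibrium of an autonomous $C^1$ vector field is exponentially stable if and only if all eigenvalues of its Jacobian have negative real part (Khalil, 2002, Corollary 4.3). Our speed limit shows that the Jacobian at $\mathbf c$ vanishes, which gives another route for smooth instances of (1). That route replaces the mean value theorem by a criterion whose textbook proof uses a converse Lyapunov theorem. Moreover, (1) need not be $C^1$ near $\mathbf c$ when $p\le1$ or $c=0$. Extensions of Lyapunov's first method beyond $C^1$ fields are studied by Lhachemi et al. (2017). We use none of these results.

**Slow solutions.** The rate $t^{-1/p}$ is classical for nonlinearities of order $p+1$, the model case being $u'=-|u|^pu$. Ghisi et al. (2014) develop a general theory of such slow solutions for parabolic equations. Our proof is an elementary instance of the same principle. The last-crossing argument and the barrier used in **SM** A.3 are standard devices, and we claim only their application to (1). Using a last crossing means that we need not differentiate the maximum $r$, integrate a differential inequality, or first exclude that $r$ reaches zero.

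## 5 Discussion

The failure of exponential stability under G² rests on two facts: the gate is $O(r^p)$, and the update it multiplies is $O(r)$. The graph enters the resulting bound only through its maximum degree.

Gating slows convergence but need not stop it. In the setting of Proposition 3.3, the energy still tends to zero. The model therefore avoids oversmoothing in the exponential sense, but not in the sense of Wang et al. (2025), who count convergence at any rate.

**Future work.** Like the original proposition, our results concern the continuous model (1), whose gate is computed from the features themselves. It would be useful to identify conditions under which a bound like (3) holds for the discrete network with a separately learned gate.

---

**Supplementary Material for:** A Speed Limit for Gradient Gating on Graphs

## A Mathematical Details

Section A.1 contains the entire proof of the main result. Sections A.2 and A.3 prove the complements.

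### A.1 Proof of Proposition 3.1

*Proof.* At any time, all features lie in $[c-r,c+r]$. So does their weighted average, by (2), and so does its image under $\sigma$, because $\sigma$ is 1-Lipschitz and $\sigma(c)=c$. This interval has length $2r$, and $\tanh x\le x$ for $x\ge0$. Hence every node, including a pinned one, satisfies

$$
\Big|\frac{d\mathbf X_i}{dt}\Big|\ \le\ \overline d\,(2r)^p\cdot2r .
\tag{6}
$$

Suppose (3) fails at some $t>0$, and choose $\varepsilon$ strictly between its two sides. Then $r(t)<\varepsilon$, $\ 2\varepsilon<r(0)$ and $Kt\varepsilon^p<1$. By continuity, there is a last time $s<t$ with $r(s)=2\varepsilon$, and $r\le2\varepsilon$ on $[s,t]$. Take a node $i$ with $|\mathbf X_i(s)-c|=2\varepsilon$. The mean value theorem and (6) give

$$
\varepsilon\ \le\ |\mathbf X_i(t)-\mathbf X_i(s)|\ \le\ t\,\overline d\,(4\varepsilon)^{p+1}\ =\ Kt\,\varepsilon^{p+1}\ <\ \varepsilon ,
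$$

a contradiction. This proves (3). If $r(0)>0$, then (3) gives $e^{\lambda t}r(t)\to\infty$ for every $\lambda>0$. ∎

### A.2 Proof of Proposition 3.2

*Proof.* Each of the at most $v\overline d$ terms in the sum defining $\mathcal E$ is at most $4r^2$, which gives the upper bound.

For the lower bound, assume $r>0$ and take a node $i$ with $|\mathbf X_i-\mathbf X_1|=r$. Join it to node 1 by a path of at most $\Delta$ edges. The features differ by at least $r/\Delta$ across one of these edges, and $\mathcal E$ counts that edge twice. This proves (4), and the last assertion follows from (3). ∎

### A.3 Proof of Proposition 3.3

*Proof.* Let $\delta_i$ be the graph distance from $i$ to node 1, and set

$$
u_i=\mathbf X_i-c,\qquad \theta=a/2,\qquad \eta=\theta^{\Delta},\qquad w_i=1-\theta^{\delta_i}.
$$

Then $w_1=0$, and $\frac12\le w_i<1$ for $i\ne1$. Each $i\neq1$ has a neighbor at distance $\delta_i-1$ from node 1. Hence, whenever $r\le R$,

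$$
\sum_{j\in\mathcal N_i}\mathbf A_{ij}w_j\ \le\ 1-a\theta^{\delta_i-1}\ =\ 1-2\theta^{\delta_i}\ \le\ w_i-\eta .
\tag{7}
$$

Choose $b_0\in(2r(0),R]$. Let $b$ be the positive decreasing solution of $b'=-\kappa b^{p+1}$ with $b(0)=b_0$, and note that $\kappa=\eta^{p+1}/2$. We claim that $|u_i|<w_ib$ for all $i\ne1$ and all times.

The claim holds at time 0. Suppose it fails, and consider the first time at which it does. Then $|u_j|\le w_jb$ for all $j$, with equality at some $i\ne1$, and $\frac{d}{dt}|u_i|\ge w_ib'$ at that node. Since $r\le b\le R$, inequality (7) gives

$$
\sum_{j\in\mathcal N_i}\mathbf A_{ij}|u_j|\ \le\ |u_i|-\eta b .
\tag{8}
$$

This has two consequences. First, $|\sigma(\sum_j\mathbf A_{ij}\mathbf X_j)-c|\le|u_i|-\eta b$, so (1) gives $\frac d{dt}|u_i|\le-\tau_i\eta b$. Second, some neighbor $j$ has $|u_j|\le|u_i|-\eta b$, and thus $|\mathbf X_j-\mathbf X_i|\ge\eta b$. Since $\tanh x\ge x/2$ on $[0,1]$, it follows that $\tau_i\ge\frac12(\eta b)^p$. Together, these give

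$$
\frac{d}{dt}|u_i|\ \le\ -\tfrac12(\eta b)^{p+1}\ =\ b'\ <\ w_ib' ,
$$

a contradiction.

Therefore $r\le b$ at all times. We have $b(t)=b_0e^{-\kappa t}$ for $p=0$, and $b(t)=b_0(1+p\kappa b_0^pt)^{-1/p}$ for $p>0$. Letting $b_0\downarrow2r(0)$ proves (5). ∎

**Remark A.1.** The proof in A.1 uses the equations only through (6), so it extends as follows.

1. *Vector features.* If each channel has its own gate, apply Proposition 3.1 to each channel. If the gate uses a Euclidean norm, replace intervals by Euclidean balls and use the mean value inequality. The constant $K$ is unchanged.
2. *Other activations and signed weights.* Suppose $\sigma$ is $\ell$-Lipschitz with $\sigma(c)=c$, and the weights satisfy $\sum_j\mathbf A_{ij}=1$ and $\sum_j|\mathbf A_{ij}|\le L$. The last factor $2r$ in (6) becomes $(1+\ell L)r$. Thus (3) holds with $K$ multiplied by $(1+\ell L)/2$.

The condition $\sigma(c)=c$, which for ReLU means $c\ge0$, cannot simply be dropped from (3). Take a single edge with $p=1$ and node 1 pinned at $c<0$. Then $u=c-\mathbf X_2$ solves $u'=-(|c|+u)\tanh u$, and $0<u(0)\le1$ implies $0<u(t)\le u(0)e^{-|c|t/2}$.
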